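# AN INTERIOR-POINT ALGORITHM FOR CARTESIAN $P_*(\kappa)$-LCP WHOSE BOUND SEPARATES THE HANDICAP FROM THE CENTRALITY OF THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds of feasible interior-point methods for $P_*(\kappa)$ linear complementarity problems (LCPs) deteriorate when the starting point is badly centered, and the loss is usually multiplied by a power of $1+\kappa$. We remove this coupling. Consider a Cartesian $P_*(\kappa)$-LCP over a product of $N$ symmetric cones of total rank $r$. Suppose that a strictly feasible point with gap $G>\varepsilon$ is given, and let $\delta$ be the ratio of its average to its smallest complementarity eigenvalue. Without knowing $\kappa$, our algorithm finds a feasible point with gap at most $\varepsilon$ in
$$O\Big(\sqrt r\,\log\delta+\sqrt{Nr}\,\log r+\sqrt{(1+4\kappa)r}\,\log\frac{2G}{\varepsilon}\Big)$$
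iterations, each with one matrix factorization. The term containing $\delta$ is free of $\kappa$, and its order is optimal for short-step methods. The bound also holds for arbitrary proper cones, with $r$ replaced by the barrier parameter, provided that logarithmically homogeneous self-concordant barriers, their conjugates and steps to the boundary can be computed.

2020 *Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* linear complementarity problem, Cartesian $P_*(\kappa)$ property, weighted path, starting point, iteration complexity.

## 1. Introduction

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ be a product of symmetric cones in a Euclidean Jordan algebra $\mathcal V$ of dimension $n$ and rank $r$, with the trace inner product. Given a linear operator $\mathcal A$ on $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with
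$$s=\mathcal Ax+q,\qquad \langle x,s\rangle=0. \tag{1}$$
A pair in $\mathcal K\times\mathcal K$ that satisfies the linear equation is *feasible*. It is an *$\varepsilon$-solution* if, in addition, its *gap* $\langle x,s\rangle$ is at most $\varepsilon$. We assume that $\mathcal A$ has the Cartesian $P_*(\kappa)$ property. The least admissible $\kappa$ is called the handicap, and $\kappa=0$ is the monotone case.

Kojima, Megiddo, Noma and Yoshise [5] introduced the class $P_*(\kappa)$ for the nonnegative orthant. Near the central path, their interior-point method (IPM) needs $O((1+\kappa)\sqrt n)$ iterations to reduce the gap by a constant factor. Luo and Xiu [7] extended the theory to symmetric cones, and Wang and Lesaja [16] obtained the corresponding bound $O((1+4\kappa)\sqrt r)$ with full Nesterov–Todd steps. For the orthant, Ma, Végh and Vladu [8] recently improved the bound to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [3] showed that, at a polynomial cost, the handicap can be replaced by its best value under diagonal scaling.

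The available starting point is often far from the central path. Weighted-path and target-following methods address this situation; see Jansen, Roos, Terlaky and Vial [4] and Darvay [1]. For the Cartesian $P_*(\kappa)$-SCLCP, the main theorem of Mansouri, Pirhaji and Zangiabadi [9, Theorem 5.11] states the bound
$$\Big\lceil 5(1+4\kappa)\sqrt{r\,\delta_c(w^0)}\,\log\frac{G}{\varepsilon}\Big\rceil,\qquad G=\langle x^0,s^0\rangle. \tag{2}$$
Here $\delta_c(w^0)$ is the ratio of the extreme eigenvalues of the squared initial weight. For linear optimization and monotone LCPs, such a ratio need only enter through its logarithm [2, 4, 11]. A logarithmic dependence is also provided by the potential reduction method of [5], but there the logarithm is multiplied by $1+\kappa$.

The purpose of this paper is to show that the handicap and the centrality of the starting point need not multiply each other. For a strictly feasible pair $(x^0,s^0)$ put
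$$\delta=\frac{G}{r\,\lambda_{\min}\big(P((x^0)^{1/2})s^0\big)}\ \ge 1,$$
where $P$ is the quadratic representation. Then $\delta\le\delta_c(w^0)$ when $w^0$ is the Nesterov–Todd scaled point of the pair. We prove (Theorem 5.9) that for $0<\varepsilon<G$ an $\varepsilon$-solution is found in
$$O\Big(\sqrt r\,\log\delta+\sqrt{r\min\{N,1+4\kappa\}}\,\log\min\{r,\delta\}+\sqrt{(1+4\kappa)r}\,\log\frac{2G}\varepsilon\Big) \tag{3}$$
iterations. The algorithm does not use the value of $\kappa$. The bound has the following consequences.

- The first two terms are together $O(\sqrt r\log\delta+\sqrt{Nr}\log r)$, whatever $\kappa$ is. For example, if $\kappa\ge N\log^2r$, then every start with $\delta\le e^{\sqrt\kappa}$ has the same bound, up to a constant, as a perfectly centered start with the same gap.
- For $\varepsilon\le G/2$, the bound (3) is never of larger order than (2). For $\delta=O(1)$ only the last term matters, and on the orthant this term is also at most of the order of the bound in [8].
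- Suppose that a feasible point with a smaller gap $\hat G$ is also known, possibly on the boundary. Then the factor $\sqrt{1+4\kappa}$ applies only to $\log(2\hat G/\varepsilon)$ (Corollary 5.10).
- No short-step method can improve the order of the first term (Proposition 5.11).

The algorithm has two stages. The first follows no weighted path of (1). It uses the $P_*(\kappa)$ property only to show that a much better centered point exists in an ellipsoid on which the gap can hardly grow. The analytic center of the feasible part of that ellipsoid is then better centered too, and finding it is a convex problem. This reduces $\delta$ to a polynomial in $1+4\kappa$ and $r$.

The second stage follows a weighted path whose weights are chosen during the run. It rests on an alternative: either some single small weight is cheap to increase, or the smallest weights can all be increased at a rate in which the effect of $\kappa$ is damped. Raising the smallest weights is a device of [4], and adaptive weights are used for linear programs in [6].

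The proofs use no Jordan-algebraic tools, so we give them for general proper cones. Section 2 contains the notation and auxiliary results. Weighted centers and the search direction are introduced in Section 3, and the algorithm is stated in Section 4. The analysis occupies Section 5, and Section 6 discusses its limits.

## 2. Preliminaries

From now on, $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N$ is a Euclidean space of dimension $n$. Each $\mathcal K_j\subset\mathcal V_j$ is a proper (closed, convex, pointed and solid) cone with dual cone $\mathcal K_j^*$. Subscripts denote blocks, and $t^\pm=\max\{\pm t,0\}$.

- **Barriers.** $F_j$ is a $\nu_j$-logarithmically homogeneous self-concordant barrier for $\mathcal K_j$, so that $F_j(tx_j)=F_j(x_j)-\nu_j\log t$. Its conjugate is $F_j^*(s_j)=\sup_{x_j}\{-\langle x_j,s_j\rangle-F_j(x_j)\}$. We put $F=\sum_jF_j$, $F^*=\sum_jF_j^*$ and $\nu=\sum_j\nu_j$.
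- **Local norms.** $\|a\|_x=\langle a,\nabla^2F(x)a\rangle^{1/2}$, and $\|\cdot\|_x^*$ is the dual norm. The same notation is used in each block.
- **Order.** $a\preceq b$ means that $b-a$ belongs to the cone under consideration.
- **Centrality.** For $x\in\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K^*$,
$$\mu(x,s)=\max\{\mu:\ s+\mu\nabla F(x)\in\mathcal K^*\},\qquad \delta(x,s)=\frac{\langle x,s\rangle}{\nu\,\mu(x,s)}\ge1 .$$

For a symmetric cone we take $F=-\log\det$. Then $\nu=r$, $\nabla F(x)=-x^{-1}$ and $\mu(x,s)=\lambda_{\min}(P(x^{1/2})s)$. In general, we work in exact arithmetic and assume that $F_j$, $F_j^*$, their first two derivatives and the step to the boundary $\mu(x,s)$ can be evaluated.

**Definition 2.1.** An $n$-dimensional subspace $\mathcal L\subset\mathcal V\times\mathcal V$ has the *Cartesian $P_*(\kappa)$ property*, where $\kappa\ge0$, if
$$\langle a,b\rangle\ge-4\kappa\sum_j\langle a_j,b_j\rangle^+\qquad\text{for all }(a,b)\in\mathcal L. \tag{4}$$
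An operator has this property if its graph does.

We write $k=1+4\kappa$ throughout. Thus (4) says that $\sum_j\langle a_j,b_j\rangle^-\le k\sum_j\langle a_j,b_j\rangle^+$.

The first two lemmas are standard. Lemma 2.2 applies equally to each $F_j$ and to the conjugates.

**Lemma 2.2** ([12, Chapter 2], [10, Section 4.1])**.** *Let $x\in\operatorname{int}\mathcal K$, $y=-\nabla F(x)$ and $t=\|x'-x\|_x$. Put $D_F(x',x)=F(x')-F(x)+\langle y,x'-x\rangle$.*

(i) *$F^*$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K^*$. The map $-\nabla F$ is a bijection from $\operatorname{int}\mathcal K$ to $\operatorname{int}\mathcal K^*$, with inverse $-\nabla F^*$. Moreover,*
$$F^*(y)=-F(x)-\langle x,y\rangle,\qquad \nabla^2F^*(y)=\nabla^2F(x)^{-1},$$
$$\langle x,y\rangle=\|x\|_x^2=(\|y\|_x^*)^2=\nu\ge1 .$$

(ii) *If $x'\in\operatorname{int}\mathcal K$, then $D_F(x',x)\ge t-\log(1+t)$ and $\langle\nabla F(x')-\nabla F(x),x'-x\rangle\ge t^2/(1+t)$.*

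(iii) *If $t<1$, then $x'\in\operatorname{int}\mathcal K$, $D_F(x',x)\le t^2/(2(1-t))$ and $\|\cdot\|_{x'}\le\|\cdot\|_x/(1-t)$. In particular, $a\preceq\|a\|_x\,x$ for every $a\in\mathcal V$.*

(iv) *$\|a\|_x\le\langle y,a\rangle$ for every $a\in\mathcal K$.*

**Lemma 2.3** ([10, Sections 4.1 and 4.2])**.** *Let $\Phi$ be a $\vartheta$-self-concordant barrier for a bounded, relatively open convex set $\mathcal C$, and let $z^*$ be its minimizer. In the local norms of $\Phi$ the following hold.*

(i) *$\|z'-z^*\|_{z^*}\le3\vartheta$ for all $z'\in\mathcal C$.*

(ii) *Started at $z\in\mathcal C$, the auxiliary path-following scheme finds a point $z^c$ with Newton decrement at most $1/4$ in $O\big(\sqrt\vartheta\log(2+\vartheta\|\nabla\Phi(z)\|^*_{z^*})\big)$ Newton steps, each of local length at most $1/4$. This point satisfies $\|z^*-z^c\|_{z^c}\le1/3$.*

The next lemma shows that $\mu$ is monotone up to a factor $\nu$.

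**Lemma 2.4.** *Let $(x,s)$ and $(x',s')$ belong to $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K^*$. If $x\succeq\tau x'$ and $s\succeq\tau s'$ for some $\tau>0$, then $\mu(x,s)\ge\tau^2\mu(x',s')/\nu$.*

*Proof.* Put $y=-\nabla F(x)$ and $y'=-\nabla F(x')$. For $a\in\mathcal K$, parts (iii) and (iv) of Lemma 2.2 give
$$a\preceq\langle y',a\rangle x'\preceq\tau^{-1}\langle y',a\rangle x .$$
Pairing with $y$ yields $\langle y,a\rangle\le\nu\tau^{-1}\langle y',a\rangle$. Hence $y'\succeq(\tau/\nu)y$, and
$$s\succeq\tau\mu(x',s')y'\succeq\frac{\tau^2\mu(x',s')}{\nu}\,y .\qquad\square$$

Part (ii) of the following lemma is a block version of Väliaho's theorem that transposition preserves the handicap [15]; see also [8].

**Lemma 2.5.** *Let $\mathcal L$ have the Cartesian $P_*(\kappa)$ property.*

(i) *If $D$ is block diagonal, symmetric and positive definite, then $(a,b)\mapsto b+Da$ is a bijection from $\mathcal L$ to $\mathcal V$.*

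(ii) *If $(u,v)\in\mathcal L^\perp$, then $\langle u,v\rangle\le4\kappa\sum_j\langle u_j,v_j\rangle^-$.*

*Proof.* (i) If $b=-Da$, then no $\langle a_j,b_j\rangle$ is positive, so (4) forces $a=0$. Thus the map is injective, and the dimensions agree.

(ii) Let $I=\{j:\langle u_j,v_j\rangle>0\}$ and $S^\pm=\sum_j\langle u_j,v_j\rangle^\pm$. Whenever $\langle p,v_j\rangle>0$, the operator
$$\frac{pp^T}{\langle p,v_j\rangle}+\mathrm{Id}-\frac{v_jv_j^T}{\|v_j\|^2}$$
is positive definite and maps $v_j$ to $p$. We can therefore choose a positive definite $D_j$ with $D_jv_j=u_j$ if $\langle u_j,v_j\rangle>0$, and with $D_jv_j=-u_j$ if $\langle u_j,v_j\rangle<0$. If $\langle u_j,v_j\rangle=0$, let $D_j$ act as $1/\eta$ on the span of $u_j$ and as $\eta$ on its orthogonal complement, where $\eta>0$. Writing $\|p\|_D^2=\langle p,Dp\rangle$, we have
$$\sum_{j\notin I}\|u_j-D_jv_j\|^2_{D_j^{-1}}\le4S^-+\eta(\|u\|^2+\|v\|^2).$$

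By (i), there is $(a,b)\in\mathcal L$ such that $b_j+D_ja_j$ equals $u_j$ for $j\in I$ and $0$ for $j\notin I$. For $j\in I$,
$$\langle a_j,b_j\rangle=\langle a_j,u_j\rangle-\|a_j\|^2_{D_j}\le\tfrac14\|u_j\|^2_{D_j^{-1}}=\tfrac14\langle u_j,v_j\rangle .$$
For $j\notin I$ we have $\langle a_j,b_j\rangle=-\|a_j\|^2_{D_j}$. So (4) gives $\sum_{j\notin I}\|a_j\|^2_{D_j}\le kS^+/4$. Furthermore,
$$0=\langle u,a\rangle+\langle v,b\rangle=S^++\sum_{j\notin I}\langle u_j-D_jv_j,a_j\rangle .$$
Applying the Cauchy–Schwarz inequality and letting $\eta\to0$, we get $(S^+)^2\le kS^+S^-$. Hence $S^+-S^-\le4\kappa S^-$. $\square$

## 3. Weighted centers and the search direction

Let $\mathcal M\subset\mathcal V\times\mathcal V$ be an affine space whose direction space $\mathcal L$ has the Cartesian $P_*(\kappa)$ property. We consider the problem
$$(x,s)\in\mathcal M,\qquad x\in\mathcal K,\qquad s\in\mathcal K^*,\qquad\langle x,s\rangle=0, \tag{P}$$
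which includes (1). A point of $\mathcal M$ is *strictly feasible* if it lies in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K^*$. For positive weights $w=(w_1,\dots,w_N)$, a strictly feasible point is a *$w$-center* if
$$s_j=-w_j\nabla F_j(x_j),\qquad j=1,\dots,N.$$
The gap of a $w$-center is $\sum_j\nu_jw_j$. We write $w_{\min}=\min_jw_j$.

Since there is only one weight per block, most strictly feasible points are not weighted centers. One redundant inequality per block repairs this.

Let $(x,s)$ be strictly feasible. Put $\mu=\mu(x,s)$, $y=-\nabla F(x)$ and $p_j=s_j-\frac\mu2y_j\in\mathcal K_j^*$. The *lift of* (P) *at $(x,s)$* has the $2N$ blocks $\mathcal K_1,\dots,\mathcal K_N,\mathbb R_+,\dots,\mathbb R_+$. Each new block carries the barrier $-\log$, so the total parameter is $\nu+N\le2\nu$. For a point $z'=((x',\xi),(s',\sigma))$ with $\xi,\sigma\in\mathbb R^N$, define
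$$\pi(z')=\big(x',\,(s_j'+\sigma_jp_j)_{j=1}^N\big).$$
The affine space of the lift consists of all $z'$ such that $\pi(z')\in\mathcal M$ and $\xi_j=\langle p_j,x'_j\rangle$ for every $j$.

**Lemma 3.1.** *The lift is a problem of the form* (P) *with the same $\kappa$. The map $\pi$ preserves strict feasibility and the gap. With $c_j=\langle p_j,x_j\rangle$, the point*
$$\tilde z=\big((x,c),\,(\tfrac\mu2y,(1,\dots,1))\big)$$
*satisfies $\pi(\tilde z)=(x,s)$. It is a $w$-center of the lift for $w=(\frac\mu2,\dots,\frac\mu2,c_1,\dots,c_N)$, and $w_{\min}=\mu/2$.*

*Proof.* The lifted affine space has dimension $n+N$. Its directions are parametrized by $(a,b)\in\mathcal L$ and $\beta\in\mathbb R^N$. The inner products of such a direction in blocks $j$ and $N+j$ are $\langle a_j,b_j-\beta_jp_j\rangle$ and $\beta_j\langle p_j,a_j\rangle$. Their sum is $\langle a_j,b_j\rangle$, and $(t+t')^+\le t^++t'^+$. Hence (4) holds for the lift.

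The same identity shows that $\pi$ preserves the gap. It preserves strict feasibility because $\sigma_jp_j\in\mathcal K_j^*$. The center equations for $\tilde z$ hold by construction. Finally, $p_j\succeq\frac\mu2y_j$ gives $c_j\ge\mu\nu_j/2\ge\mu/2$. $\square$

We now define the search direction for an arbitrary problem of the form (P). For a strictly feasible $z=(x,s)$ and weights $w$, put
$$y_j=s_j/w_j,\qquad E_j=F_j(x_j)+F^*_j(y_j)+\langle x_j,y_j\rangle\ge0 .$$
This is a blockwise form of the functional proximity measure of [13]. All $E_j$ vanish exactly at a $w$-center.

We call $(z,w)$ *admissible* if $E_j<1/64$ for every $j$. In that case we set
$$B(z,w)=-\sum_j\log(1-64E_j),\qquad\alpha_j=\frac1{1/64-E_j},\qquad\gamma_j=\alpha_j\sqrt{E_j}.$$
Since $\alpha_j=64+64\alpha_jE_j$, we have
$$64\le\alpha_j\le64+\gamma_j^2. \tag{5}$$
Block $j$ is called *loose* if $\gamma_j\le8$.

Let $g_j=y_j+\nabla F_j(x_j)$ and $h_j=x_j+\nabla F^*_j(y_j)$. For $d=(\Delta x,\Delta s)$ define
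$$\ell_j(d)=\langle g_j,\Delta x_j\rangle+\langle h_j,\Delta s_j/w_j\rangle,\qquad \|d\|_j^2=\|\Delta x_j\|^2_{x_j}+\big(\|\Delta s_j/w_j\|^*_{x_j}\big)^2 .$$
The search direction is the solution of the strictly convex quadratic problem
$$\min_{d\in\mathcal L}\ \sum_j\Big(\alpha_j\ell_j(d)+\tfrac12\alpha_j^2\ell_j(d)^2+\tfrac12\alpha_j\|d\|_j^2\Big), \tag{6}$$
which amounts to one positive definite linear system. For the solution $d$ we write
$$\lambda_j^2=\alpha_j^2\ell_j(d)^2+\alpha_j\|d\|_j^2,\qquad\lambda^2=\sum_j\lambda_j^2 .$$
Optimality along the line through $d$ gives $\sum_j\alpha_j\ell_j(d)=-\lambda^2$.

At a $w$-center $z$ we also use the Euclidean norm $|d|_z=\big(\sum_jw_j\|d\|_j^2\big)^{1/2}$ on $\mathcal V\times\mathcal V$. Every $z'=(x',s')$ satisfies $2\langle x',s'\rangle\le|z'|_z^2$, with equality for $z'=z$. Hence, for feasible $z'$,
$$\sqrt{\langle x',s'\rangle}\le\sqrt{\langle x,s\rangle}+|z'-z|_z . \tag{7}$$

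## 4. The algorithm

The first stage improves the centrality by computing analytic centers.

---

**Algorithm 1: Coarse centering**

**Step 0 (Initialize).** Take a strictly feasible $(x,s)$ and fix $G=\langle x,s\rangle$.

**Step 1 (Test).** Put $\mu=\mu(x,s)$ and $R=(G/\mu)^{1/12}$. If $R<2^{11}\nu$, return $(x,s)$.

**Step 2 (Analytic center).** Form the lift at $(x,s)$, with center $\tilde z$, and put $\rho=R^5\sqrt\mu=\sqrt G/R$. Let $\mathcal C$ be the set of strictly feasible points $z'$ of the lift with $|z'-\tilde z|_{\tilde z}<\rho$. Let $\Phi$ be the sum of the barrier of the lift, its conjugate and $-\log(\rho^2-|z'-\tilde z|^2_{\tilde z})$. Starting at $\tilde z$, compute the point $z^c$ of Lemma 2.3.

**Step 3 (Update).** If $\mu(\pi(z^c))<R\mu$, return $(x,s)$. Otherwise set $(x,s)=\pi(z^c)$ and go to Step 1.

---

The second stage starts in an *ascent phase*. It passes permanently to a *descent phase* as soon as $w_{\min}\ge\bar w$, where $\bar w$ is fixed in Step 0.

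---

**Algorithm 2: Weighted-path following with adaptive weights**

**Step 0 (Initialize).** Take $\varepsilon>0$ and a $w$-center $z=(x,s)$. Fix $\bar w=\langle x,s\rangle/\nu$.

**Step 1 (Test).** If $\langle x,s\rangle\le\varepsilon$, return $z$.

**Step 2 (Centering).** Solve (6). If $\lambda>1/8$, replace $z$ by $z+d/(64\lambda)$ and go to Step 1.

**Step 3 (Weight update).** Put
$$\Gamma=\Big(w_{\min}\sum_j\frac{\gamma_j^2}{w_j}\Big)^{1/2},\qquad\theta=\frac1{64(1+\Gamma)\sqrt\nu},\qquad f=(1+\theta)w_{\min}.$$

- *Ascent phase.* If some loose block $i$ has $w_i<\bar w$, select one such block and multiply $w_i$ by $1+1/(128\sqrt{\nu_i})$. Then, in either case, replace every $w_j$ by $\max\{w_j,f\}$.
- *Descent phase.* Replace $w$ by $w/(1+\theta)$.

Go to Step 1.

---

The *complete algorithm* runs Algorithm 1 and forms the lift at its output. It then runs Algorithm 2 on that lift, starting from $\tilde z$, and applies $\pi$ to the result.

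An *iteration* is a Newton step in Algorithm 1 or a solution of (6) in Algorithm 2. Each requires the factorization of one positive definite matrix of order $n+N$.

## 5. Convergence analysis

We begin with estimates for a single block.

**Lemma 5.1.** *Let $(z,w)$ be admissible. Then the following hold for every $j$.*

(i) *$\langle g_j,h_j\rangle\ge E_j$ and $(\|g_j\|^*_{x_j})^2+\|h_j\|^2_{x_j}\le6E_j$.*

(ii) *$|\langle x_j,y_j\rangle-\nu_j|\le2\sqrt{\nu_jE_j}\le\nu_j/4$.*

(iii) *If $\|d\|_j\le1/10$, then block $j$ of $z+d$ is interior and*
$$E_j(z+d)\le E_j+\ell_j(d)+2\|d\|_j^2 .$$

*Proof.* We drop the block index. Put $\bar x=-\nabla F^*(y)$ and $\bar y=-\nabla F(x)$, so that $h=x-\bar x$ and $g=y-\bar y$. By Lemma 2.2(i),
$$E=D_F(x,\bar x)=D_{F^*}(y,\bar y).$$
Therefore $\langle g,h\rangle=D_F(x,\bar x)+D_F(\bar x,x)\ge E$.

The function $t-\log(1+t)$ is increasing for $t\ge0$. It is at least $\frac37t^2$ on $[0,\frac15]$, and $\frac37\cdot\frac1{25}>\frac1{64}$. By Lemma 2.2(ii), both $\|h\|_{\bar x}$ and $\|g\|^*_x$ are thus less than $\frac15$, and their squares are at most $\frac73E$. Lemma 2.2(iii) then gives $\|\cdot\|_x\le\frac54\|\cdot\|_{\bar x}$. Part (i) follows from $\frac73(1+\frac{25}{16})<6$.

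Part (ii) follows from $\langle x,y\rangle-\nu=\langle x,g\rangle$ and $\|x\|_x=\sqrt\nu$.

For (iii), put $a=\Delta x$ and $b=\Delta s/w$. The local norm of $b$ at $y$ is $\|b\|^*_{\bar x}\le\frac54\|b\|_x^*\le\frac18$. By Lemma 2.2(iii), the new point is interior, and
$$D_F(x+a,x)\le\|a\|_x^2,\qquad D_{F^*}(y+b,y)\le(\|b\|_x^*)^2 .$$
The change of $E$ is $\ell(d)$ plus these two terms plus $\langle a,b\rangle$. The last term is at most $\frac12\big(\|a\|_x^2+(\|b\|_x^*)^2\big)$. $\square$

### 5.1. The centering step

The function $B$ need not be convex in $z$. Even so, a centering step decreases it by an absolute constant.

**Lemma 5.2.** *Let $(z,w)$ be admissible and $\lambda>1/8$. Put $z^+=z+d/(64\lambda)$. Then $(z^+,w)$ is admissible and $B(z^+,w)\le B(z,w)-2^{-10}$.*

*Proof.* Let $t=1/(64\lambda)$. By (5), $\|td\|_j\le t\lambda_j/8\le1/512$. Lemma 5.1(iii) gives
$$\alpha_j\big(E_j(z^+)-E_j\big)\le\zeta_j:=t\alpha_j\ell_j(d)+2t^2\alpha_j\|d\|_j^2,$$
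and $|\zeta_j|\le t\lambda_j+2t^2\lambda_j^2\le\frac{33}{32}t\lambda_j<\frac12$. Hence
$$1-64E_j(z^+)\ge(1-\zeta_j)(1-64E_j)>0 .$$
Since $-\log(1-\zeta)\le\zeta+\zeta^2$ for $|\zeta|\le\frac12$, we obtain
$$B(z^+,w)-B(z,w)\le-t\lambda^2+4t^2\lambda^2=-\frac\lambda{64}+2^{-10}\le-2^{-10}.\qquad\square$$

The next lemma is the only place where $\kappa$ enters the analysis of Algorithm 2. The important feature is that $m$ has to bound only the weights of the loose blocks.

**Lemma 5.3.** *Let $(z,w)$ be admissible and $\lambda\le1/8$. If $w_j\ge m>0$ for every loose block $j$, then*
$$\Gamma\le6\sqrt{k\,w_{\min}/m}.$$
*In particular, $\Gamma\le6\sqrt k$ and $\theta\ge\theta_0:=1/(448\sqrt{k\nu})$.*

*Proof.* Put $H_j=\nabla^2F_j(x_j)$ and $\tau_j=1+\alpha_j\ell_j(d)\ge7/8$. The optimality condition of (6) says that $(u,v)\in\mathcal L^\perp$, where
$$u_j=\alpha_j(\tau_jg_j+H_j\Delta x_j),\qquad v_j=\frac{\alpha_j}{w_j}\Big(\tau_jh_j+H_j^{-1}\frac{\Delta s_j}{w_j}\Big).$$
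Using Lemma 5.1(i), (5) and $\lambda_j\le1/8$, we get
$$\begin{aligned}
w_j\langle u_j,v_j\rangle&\ge\alpha_j^2\Big(\tau_j^2E_j-\tau_j\sqrt{6E_j}\,\|d\|_j-\tfrac12\|d\|_j^2\Big)\\
&\ge\alpha_j^2\Big(\tfrac12\tau_j^2E_j-\tfrac72\|d\|_j^2\Big)\\
&\ge\tfrac13\gamma_j^2-\tfrac72(64+\gamma_j^2)\lambda_j^2\\
&\ge\tfrac14\gamma_j^2-224\lambda_j^2 .
\end{aligned}$$
If block $j$ is not loose, then $224\lambda_j^2\le\frac72\le\gamma_j^2/8$. If it is loose, then $w_j\ge m$. In both cases
$$\langle u_j,v_j\rangle\ge\frac{\gamma_j^2}{8w_j}-\frac{224\lambda_j^2}m .$$
It follows that $\sum_j\langle u_j,v_j\rangle^-\le7/(2m)$. Lemma 2.5(ii) now yields
$$\sum_j\frac{\gamma_j^2}{8w_j}\le\langle u,v\rangle+\frac7{2m}\le\frac{7k}{2m}.$$
Thus $\Gamma^2\le28k\,w_{\min}/m$. The last assertion is the case $m=w_{\min}$. $\square$

### 5.2. Updating the weights

Let $G=\nu\bar w$ be the initial gap in Algorithm 2, and let $w^0$ be the initial weights. A weight that changes during the ascent phase is at most $2\bar w$ afterwards. Since $w^0_{\min}\le\bar w$, throughout this phase and at its end we have
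$$w_{\min}\le2\bar w,\qquad\sum_j\nu_jw_j\le\sum_j\nu_j(w_j^0+2\bar w)=3G. \tag{8}$$
The descent phase starts with $w_{\min}\ge\bar w$ and preserves the ratios of the weights. So during that phase
$$\sum_j\nu_jw_j\le3\nu w_{\min}. \tag{9}$$

**Lemma 5.4.** *If $(z,w)$ is admissible and Step 3 of Algorithm 2 produces $w^+$, then $(z,w^+)$ is admissible and $B(z,w^+)\le B(z,w)+1$.*

*Proof.* Write $w_j/w_j^+=1+\eta_j$. We first show that
$$\sum_j\gamma_j\sqrt{\nu_j}\,|\eta_j|\le\frac18,\qquad\sum_j\nu_j\eta_j^2\le2^{-10}. \tag{10}$$
A selected loose block contributes at most $1/16$ to the first sum and at most $2^{-14}$ to the second.

Let $J$ be the set of the other blocks whose weights change. Then $|\eta_j|\le\theta$ for $j\in J$. Also $\sum_{j\in J}\nu_jw_j\le3\nu w_{\min}$. In the descent phase this is (9), and in the ascent phase it holds because $w_j<f$ for $j\in J$. By the Cauchy–Schwarz inequality, $J$ contributes at most $\theta\,\Gamma\sqrt{3\nu}\le\sqrt3/64$ to the first sum. It contributes at most $\nu\theta^2\le2^{-12}$ to the second. This proves (10).

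Let $E_j^+$ be the value of $E_j$ for the weights $w^+$. Logarithmic homogeneity and Lemma 5.1(ii) give
$$\begin{aligned}
E_j^+-E_j&=\eta_j\big(\langle x_j,y_j\rangle-\nu_j\big)+\nu_j\big(\eta_j-\log(1+\eta_j)\big)\\
&\le2|\eta_j|\sqrt{\nu_jE_j}+\nu_j\eta_j^2 .
\end{aligned}$$
By (5),
$$\alpha_j(E_j^+-E_j)\le\zeta_j:=2\gamma_j\sqrt{\nu_j}\,|\eta_j|+(64+\gamma_j^2)\nu_j\eta_j^2,$$
and (10) gives $\sum_j\zeta_j\le\frac14+\frac1{16}+\frac1{64}<\frac12$. Hence $(z,w^+)$ is admissible. The increase of $B$ is at most
$$-\sum_j\log(1-\zeta_j)\le-\log\Big(1-\sum_j\zeta_j\Big)<1.\qquad\square$$

From now on we write $N_\kappa=\min\{N,k\}$.

**Proposition 5.5.** *Let Algorithm 2 start at a $w^0$-center with gap $G>\varepsilon$, and put $\Lambda=\bar w/w^0_{\min}$. Then it returns a strictly feasible $\varepsilon$-solution after*
$$O\Big(\sqrt{N_\kappa\nu}\,\log(2\Lambda)+\sqrt{k\nu}\,\log\frac{2G}\varepsilon\Big)$$
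*iterations.*

*Proof.* Initially $B=0$, and $B$ is never negative. By Lemmas 5.2 and 5.4, all iterates are admissible, and at any time the number of centering steps is at most $2^{10}$ times the number of weight updates. So it suffices to count the updates.

*Descent phase.* By Lemma 5.1(ii), (8) and Lemma 5.3, the gap after $i$ descent updates is at most $\frac{15}4G(1+\theta_0)^{-i}$. Hence there are $O(\sqrt{k\nu}\log(2G/\varepsilon))$ descent updates.

*Ascent phase when $k\le N$.* Every ascent update multiplies $w_{\min}$ by at least $1+\theta_0$. By (8), there are $O(\sqrt{k\nu}\log(2\Lambda))$ such updates.

*Ascent phase when $k>N$.* Weights do not decrease in this phase, and block $j$ is selected only while $w_j<\bar w$. So it is selected at most $1+256\sqrt{\nu_j}\log\Lambda$ times. Since $N\le\sum_j\sqrt{\nu_j}\le\sqrt{N\nu}$, the number of updates that select a block is $O(\sqrt{N\nu}\log(2\Lambda))$.

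In each remaining ascent update, all loose blocks have weight at least $\bar w$. Lemma 5.3 with $m=\bar w$ gives
$$1=64\sqrt\nu\,\theta(1+\Gamma)\le64\sqrt\nu\Big(\theta+6\sqrt{k/\bar w}\ \theta\sqrt{w_{\min}}\Big).$$
Because $w^+_{\min}\ge(1+\theta)w_{\min}$ and $\theta\le1$, we have
$$\theta\le2\log\frac{w^+_{\min}}{w_{\min}},\qquad\theta\sqrt{w_{\min}}\le3\Big(\sqrt{w^+_{\min}}-\sqrt{w_{\min}}\Big).$$
Both right-hand sides are nonnegative and telescope over the ascent phase. By (8), the number of these remaining updates is at most
$$64\sqrt\nu\,\big(2\log(2\Lambda)+18\sqrt{2k}\big).$$
Adding the counts gives the stated bound. $\square$

### 5.3. Coarse centering

For large $\kappa$, Proposition 5.5 charges $\sqrt{N\nu}$ iterations for each unit of $\log\Lambda$. Algorithm 1 lowers this rate to $\sqrt\nu$, except over a range that is polynomial in $k$ and $\nu$. Its analysis rests on the following lemma, whose bound does not involve the largest weight.

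**Lemma 5.6.** *Let $z$ be a $w$-center of* (P) *and let $M\ge1$. Then there is a center $z'$ for the weights $w_j+Mw_{\min}$ such that*
$$|z'-z|_z\le7k\nu M^2\sqrt{w_{\min}}.$$

*Proof.* Let $0\le t\le Mw_{\min}$, and suppose first that $z'=(x',s')$ is a center for the weights $w_j+t$. Put $y=-\nabla F(x)$, $y'=-\nabla F(x')$ and $b_j=\langle x_j'-x_j,y_j-y_j'\rangle\ge0$. Then
$$\langle x_j'-x_j,s_j'-s_j\rangle=-w_jb_j+t\langle x_j'-x_j,y_j'\rangle\le-w_jb_j+t\nu_j .$$
By (4),
$$\sum_jw_jb_j\le k\nu t\le Tw_{\min},\qquad T:=k\nu M\ge1 .$$
In particular, $b_j\le T$.

Let $\xi_j$ denote either $\|x_j'-x_j\|_{x_j}$ or $\|y_j'-y_j\|^*_{x_j}$. Lemma 2.2(ii), applied to $F_j$ or to $F_j^*$, gives $\xi_j^2/(1+\xi_j)\le b_j$. Hence $\xi_j\le1+b_j$ and $\xi_j^2\le b_j(2+b_j)\le3Tb_j$. For both choices we obtain
$$\sum_jw_j\xi_j^2\le3T^2w_{\min}.$$
Now $s_j'-s_j=(w_j+t)(y_j'-y_j)+ty_j$ and $w_j+t\le(1+M)w_j$. The triangle inequality therefore yields
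$$|z'-z|_z\le(2+M)\,T\sqrt{3w_{\min}}+M\sqrt{\nu w_{\min}}\le7k\nu M^2\sqrt{w_{\min}}. \tag{11}$$

It remains to prove existence. Let $\mathcal T$ be the set of $t\in[0,Mw_{\min}]$ for which a center exists. It contains $0$. The derivative of the center equations along $\mathcal L$ is a map of the form considered in Lemma 2.5(i). So $\mathcal T$ is relatively open by the implicit function theorem.

By (11), the centers for $t\in\mathcal T$ form a bounded set. The gradients $\nabla F_j(x'_j)=-s'_j/(w_j+t)$ are then bounded as well. Consequently
$$F(x')\le F(x)+\langle\nabla F(x'),x'-x\rangle$$
is bounded above. Every limit point of these centers thus has $x'\in\operatorname{int}\mathcal K$ and is again a center. Hence $\mathcal T$ is closed, and it is the whole interval. $\square$

We call one execution of Steps 2 and 3 of Algorithm 1 a *round*.

**Lemma 5.7.** *A round takes $O(\sqrt\nu\log R)$ iterations. The square root of the gap of $\pi(z^c)$ exceeds that of $(x,s)$ by at most $\sqrt G/R$. If $R\ge2^{11}k\nu^3$, then $\mu(\pi(z^c))\ge R\mu$.*

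*Proof.* The set $\mathcal C$ is bounded, and $\Phi$ is a self-concordant barrier for it with parameter $\vartheta=2(\nu+N)+1\le5\nu$. Let $z^*$ be its minimizer.

Let $d$ be a direction in the lifted affine space with $\|d\|_{z^*}<1$. Then $z^*\pm d\in\mathcal C$, so $|d|_{\tilde z}<\rho$. The last term of $\Phi$ has zero gradient at $\tilde z$, and the weights of $\tilde z$ are at least $\mu/2$. Therefore
$$|\langle\nabla\Phi(\tilde z),d\rangle|\le\sqrt{2(\nu+N)}\,\Big(\sum_{j=1}^{2N}\|d\|_j^2\Big)^{1/2}\le\frac{2\sqrt\nu\,\rho}{\sqrt{\mu/2}}=\sqrt{8\nu}\,R^5 .$$
Since $R\ge2^{11}\nu$, Lemma 2.3(ii) gives the iteration count. The claim about the gap follows from (7) and Lemma 3.1.

Now let $R\ge2^{11}k\nu^3$. Apply Lemma 5.6 to the lift with $M=R^2$. The resulting center $z'=((x',\xi),(s',\sigma))$ satisfies
$$|z'-\tilde z|_{\tilde z}\le14k\nu R^4\sqrt\mu<\rho,$$
so $z'\in\mathcal C$. Moreover, $s'=-(1+R^2)\frac\mu2\nabla F(x')$, and hence $\mu(x',s')\ge R^2\mu/2$.

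The local norm of $\Phi$ dominates that of the cone barriers. Lemma 2.3 and Lemma 2.2(iii) thus give
$$z'\preceq(1+3\vartheta)z^*\preceq\tfrac43(1+3\vartheta)z^c\preceq30\nu\,z^c .$$
The map $\pi$ adds an element of $\mathcal K^*$ to the dual component, so $\pi(z^c)\succeq(x',s')/(30\nu)$. By Lemma 2.4,
$$\mu(\pi(z^c))\ge\frac{R^2\mu}{1800\,\nu^3}\ge R\mu.\qquad\square$$

**Proposition 5.8.** *Let Algorithm 1 start at a strictly feasible point with gap $G$ and centrality $\delta$. It performs $O(\log\log(3\delta))$ rounds and $O(\sqrt\nu\log\delta)$ iterations. Its output is strictly feasible, has gap at most $2G$, and has centrality*
$$\delta'\le2\min\big\{\delta,\ (2^{11}k\nu^3)^{12}\big\}.$$

*Proof.* Let $R_1,R_2,\dots$ be the values of $R$ in the rounds performed. Each is at least $2^{11}\nu$. The test in Step 3 gives $R_{i+1}\le R_i^{11/12}$, and hence also $R_i\ge2R_{i+1}$.

If a round is performed at all, then $\nu\delta=R_1^{12}\ge(2^{11}\nu)^{12}$, so $\delta\ge\nu$. It follows that
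$$\sum_i\log R_i\le12\log R_1\le2\log\delta .$$
Together with Lemma 5.7, this bounds the number of iterations. The geometric decrease of $\log R_i$ bounds the number of rounds.

Since $\sum_i1/R_i\le2^{-10}$, Lemma 5.7 shows that the final gap is at most $(1+2^{-10})^2G\le2G$. The value $\mu(x,s)$ never decreases, so $\delta'\le2\delta$.

Whether the algorithm stops in Step 1 or in Step 3, its last value of $R$ is below $2^{11}k\nu^3$. In the second case this follows from Lemma 5.7. Hence $\delta'\le2G/\mu=2R^{12}\le2(2^{11}k\nu^3)^{12}$. $\square$

### 5.4. Complexity analysis

Combining the two stages gives the main result.

**Theorem 5.9.** *Let* (P) *be a Cartesian $P_*(\kappa)$ problem over $N$ proper cones, with barriers as in Section 2 of total parameter $\nu$. Let $(x^0,s^0)$ be strictly feasible, put $G=\langle x^0,s^0\rangle$ and $\delta=\delta(x^0,s^0)$, and let $0<\varepsilon<G$. Then the complete algorithm, which does not use $\kappa$, returns a strictly feasible $\varepsilon$-solution after*
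$$O\Big(\sqrt\nu\,\log\delta+\sqrt{\nu\min\{N,1+4\kappa\}}\,\log\min\{\nu,\delta\}+\sqrt{(1+4\kappa)\nu}\,\log\frac{2G}\varepsilon\Big)$$
*iterations. The implied constant is absolute. For the Cartesian $P_*(\kappa)$-SCLCP this is the bound* (3).

*Proof.* By Proposition 5.8, Algorithm 1 accounts for the first term. If its output is an $\varepsilon$-solution, then Algorithm 2 stops at once.

Otherwise, the lift at this output has $2N$ blocks and parameter at most $2\nu$. By Lemma 3.1, its initial center has gap at most $2G$, and $\Lambda\le2\delta'$. Proposition 5.5 bounds the number of remaining iterations by
$$O\Big(\sqrt{N_\kappa\nu}\,\big(1+\log\min\{\delta,k\nu\}\big)+\sqrt{k\nu}\,\log\frac{2G}\varepsilon\Big).$$
Since $N_\kappa\le N\le\nu$,
$$\log\min\{\delta,k\nu\}\le\log(k/N_\kappa)+2\log\min\{\nu,\delta\}.$$
Finally, $\log t\le\sqrt t$ for $t\ge1$, so $\sqrt{N_\kappa}\,\big(1+\log(k/N_\kappa)\big)\le2\sqrt k$. This part is absorbed by the last term. $\square$

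The theorem also makes it possible to use a feasible point on the boundary, such as one found by a heuristic.

**Corollary 5.10.** *Under the assumptions of Theorem 5.9, suppose that a feasible point $(\hat x,\hat s)$, not necessarily interior, is also given, and that its gap $\hat G$ satisfies $\varepsilon<\hat G\le G$. Then an $\varepsilon$-solution can be found in*
$$O\Big(\sqrt\nu\,\log\frac{\delta G}{\hat G}+\sqrt{N\nu}\,\log\nu+\sqrt{(1+4\kappa)\nu}\,\log\frac{2\hat G}\varepsilon\Big)$$
*iterations.*

*Proof.* Put $c=\langle\hat x,s^0\rangle+\langle x^0,\hat s\rangle\ge0$. In every block,
$$\langle\hat x_j-x^0_j,\hat s_j-s^0_j\rangle\le\langle\hat x_j,\hat s_j\rangle+\langle x^0_j,s^0_j\rangle .$$
So (4) gives $c\le k(\hat G+G)\le2kG$. Let $\eta=\hat G/(c+G)$, which lies in $[\hat G/(3kG),1]$.

The point $(x,s)=(1-\eta)(\hat x,\hat s)+\eta(x^0,s^0)$ is strictly feasible, and its gap is at most $\hat G+\eta(c+G)=2\hat G$. By Lemma 2.4,
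$$\delta(x,s)\le\frac{2\nu\delta}{\eta^2}\le18k^2\nu\delta\,(G/\hat G)^2 .$$
If this point is not already an $\varepsilon$-solution, apply Theorem 5.9 to it and use $\log k\le\sqrt k$. $\square$

Call a method *short-step* if each primal iterate $x^+$ is obtained from an earlier one $x$ with $\|x^+-x\|_x\le1/2$. The complete algorithm is short-step, because lifting and projecting do not change $x$. The following elementary example, in the spirit of the distance arguments of [14], shows that the first term of Theorem 5.9 has the optimal order within this class.

**Proposition 5.11.** *For every even $\nu$ and every $\delta\ge16$, there is a monotone LCP over $\mathbb R^\nu_+$ with a strictly feasible point of centrality $\delta$ from which every short-step method, for the standard logarithmic barrier, needs at least $\frac15\sqrt\nu\log\delta$ steps to divide the gap by $4$.*

*Proof.* Let $\nu=2m$ and let $e\in\mathbb R^m$ be the all-ones vector. Put $x=(\xi,\zeta)$ and $s=(\zeta-e,\,e-\xi)$. The matrix of this problem is skew-symmetric, and the gap is $\sum_i(\zeta_i-\xi_i)$.

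Start at $\xi=\tau e$, $\zeta=2e$, where $\tau=2/(2\delta+1)\le1/\delta$. This point has centrality $\delta$ and gap less than $2m$.

At a feasible point with gap at most $m/2$, we have $\xi\le e$ and $\sum_i\xi_i\ge m/2$. Hence at least $m/3$ of the $\xi_i$ are at least $1/4$. A short step changes the vector $(\log x_i)_i$ by at most $1$ in the Euclidean norm. The number of steps is therefore at least
$$\sqrt{m/3}\,\log(\delta/4)\ge\tfrac15\sqrt\nu\,\log\delta.\qquad\square$$

## 6. Concluding remarks

For a Cartesian $P_*(\kappa)$-LCP with a strictly feasible starting point, the factor $\sqrt{\delta_c(w^0)}$ in (2) can be replaced by an additive term $O(\sqrt r\log\delta+\sqrt{Nr}\log r)$ that does not depend on the handicap. Apart from this term, the bound is of order $\sqrt{(1+4\kappa)r}\log(2G/\varepsilon)$. The same statement holds for general proper cones with computable barriers.

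We do not know whether the middle term of (3) can be removed. It is absorbed by the last term when $\varepsilon\le G/r$ or $\kappa\ge N\log^2r$, and by the first term when $N$ is bounded. Proposition 5.11 concerns only the first term and only short-step methods. The constants were chosen to keep the proofs short, and we make no claim about practical performance.
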